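# Which Subgraph Counts Can Be Crawled with a Size-Independent Budget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk estimators of subgraph counts often need no more API calls on a huge social network than on a small one. We determine the patterns for which this can be guaranteed. A query returns a neighbor list, and the crawler knows the number $m$ of edges and a bound $T$ on the mixing time. Up to a factor $1\pm\epsilon$, its answer must lie between the true number of (not necessarily induced) copies and the least number left after deleting a $\delta$ fraction of the edges. We prove a dichotomy for all fixed connected patterns. Suppose that every block of the pattern is a 2-tree with at most two cut nodes, and that every triangle contains the cut nodes of its block. Then $T\cdot\mathrm{poly}(1/\epsilon,1/\delta)$ queries suffice, with no assumption on degrees or density. Every other pattern needs $m^{\Omega(1)}$ queries for some constant $\epsilon$, $\delta$ and $T$. Of the 29 patterns on three to five nodes, 16 are on the first side. If the API also reports the degrees of neighbors, exactly one more joins them.

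**Additional Key Words and Phrases:** Subgraph count, online social networks, random walk, query complexity, dichotomy

## 1 INTRODUCTION

A researcher usually sees an online social network through an API that returns one friend list per call. Calls are expensive, so the main question about a subgraph counting method is how its budget grows with the network.

Chen and Lui [6] found that for triangles it hardly grows at all. A walk of 20,000 steps gave errors below 5% on graphs with 63 thousand to 58 million nodes. Their analytical bound explains this: it depends on the mixing time and on the ratio of the largest to the average number of triangles on an edge. For larger patterns, however, their ratio also contains products of degrees. It can grow polynomially even when the copies are spread evenly. Is this a weakness of one estimator, or of every crawler?

We answer this question for a guarantee that makes sense on all graphs. The crawler may ignore copies concentrated on a small fraction of the edges, but it must account for the rest. When copies are spread evenly, this is ordinary relative error.

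**Summary of contributions.** The pattern $H$ is fixed and connected, and copies need not be induced unless we say so.

- *Size-independent algorithm:* We identify a class of *tame* patterns, which contains all trees and all 2-trees. For these, the guarantee is met with a budget that depends only on the accuracy parameters and the mixing time.
- *Lower bound for all other patterns:* If $H$ is not tame, every crawler that meets the guarantee needs polynomially many queries, even at constant mixing time. If some block of $H$ is not a 2-tree, this also holds for induced counts.
- *Separation of access models:* Chen and Lui also consider APIs that report the degrees of neighbors. For one 5-node pattern, the kite, this lowers the cost from polynomial to size-independent. It does so for no other pattern on at most five nodes.

**Paper organization.** Section 2 reviews earlier work, and Section 3 states the dichotomy. Sections 4 and 5 give the estimator and its analysis. Section 6 treats neighbor degrees. Section 7 proves the lower bound, using two lemmas proved in the Appendix.

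## 2 RELATED WORK

### 2.1 Sampling Methods

Random-walk estimators for general patterns include [5, 6, 10, 18]. Bera and Seshadhri [4] count triangles by crawling, with a bound that involves the degeneracy and the largest number of triangles on an edge. Tětek and Thorup [17] formalize neighbor-list queries and give nearly tight bounds for triangles. Klusowski and Wu [13] study nonadaptive neighborhood sampling under a degree bound.

For an arbitrary pattern with $N$ copies, Assadi, Kapralov and Khanna [2] use about $\min\{m,m^{\rho}/N\}$ edge samples and local queries, where $\rho$ is the fractional edge cover number. This is size-independent only when the count is close to its maximum.

Our way of drawing a single sample is not new. It combines random steps, as in Wander Join [15], with sampling from intersections of lists, as in Alley [12]. Our contribution is to show that it gives a size-independent guarantee for tame patterns, and that no method does so for other patterns.

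### 2.2 Property Testing

Our guarantee is a counting version of testing $H$-freeness. Constant-query testers are known for planar graphs and for classes of bounded expansion [3, 8, 11]. Eden, Levi and Ron [9] prove polynomial lower bounds for cycles in graphs of bounded arboricity. Lachish et al. [14] characterize one-sided testability under bounded degeneracy. These results concern detection in sparse graphs, with one neighbor per query.

We use color coding [1] and the pruning of packings found in [7, 9]. Gluing conditionally independent copies along a tree is familiar from work on Sidorenko's conjecture [19].

## 3 PRELIMINARIES

### 3.1 Notations and Definitions

The network $G=(V,E)$ is simple and connected, and $m=|E|$. The *codegree* $\operatorname{cd}(e)$ of an edge is the number of common neighbors of its ends. The pattern $H$ is connected and has $k\ge3$ nodes. All implicit constants may depend on $H$.

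**Counts.** An *embedding* is an injective map $V(H)\to V$ that sends edges to edges. Let $N=N(G)$ be the number of embeddings, which is $|\mathrm{Aut}(H)|$ times the number of copies. The *trimmed count* is

$$N_\delta(G)=\min_{D\subseteq E,\ |D|\le\delta m}\#\{\text{embeddings that use no edge of }D\}.$$

The induced versions count only induced embeddings in $G$.

**Problem definition.** An *$(\epsilon,\delta)$-estimate* is a number $\hat N$ such that, with probability at least $2/3$,

$$(1-\epsilon)N_\delta\le\hat N\le(1+\epsilon)N.$$

**Blocks and 2-trees.** A *block* of $H$ is a bridge or a maximal 2-connected subgraph. We call the latter *proper*. The *cut nodes of a block* are the cut nodes of $H$ that it contains.

A *2-tree* is built from one edge by adding zero or more nodes, each joined to both ends of an existing edge, its *parent edge*. We use the following standard facts. The construction can start from any edge. A 2-tree is chordal and has no $K_4$. Its triangles are connected through shared edges, so its 3-coloring is unique up to renaming the colors.

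*Definition 3.1.* The pattern $H$ is *tame* if every block is a 2-tree with at most two cut nodes, and every triangle contains all cut nodes of its block.

### 3.2 Access Models

We use the two models of [6]. A crawler starts from a seed and may query any node whose ID it has seen. IDs are arbitrary. In the *general access model*, a query returns the neighbor list. In the *special access model*, it also returns the degree of each neighbor.

The simple random walk has stationary distribution $\pi(v)=\deg(v)/2m$. Its *mixing time* is the number of steps needed, from the worst start, to come within total variation distance $1/8$ of $\pi$. The crawler knows $m$ and an upper bound $T$ on the mixing time.

### 3.3 The Dichotomy

**THEOREM 3.2.** *Let $H$ be a fixed connected pattern with $k\ge 3$ nodes.*

*(a) If $H$ is tame, then for all $\epsilon,\delta\in(0,1/2]$ an $(\epsilon,\delta)$-estimate can be computed in the general access model with*

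$$O\big(T\,\epsilon^{-2}\delta^{-2k}\log(1/(\epsilon\delta))\big)$$

*queries.*

*(b) If $H$ is not tame, there are constants $\epsilon,\delta,c,T>0$ with the following property. For infinitely many $m$, every general-access crawler that gives an $(\epsilon,\delta)$-estimate on all $m$-edge graphs of mixing time at most $T$ needs at least $m^c$ queries in the worst case. This holds even if it knows $|V|$ and can draw nodes from $\pi$ at unit cost.*

*(c) If some block of $H$ is not a 2-tree, then (b) also holds in the special access model, for both non-induced and induced counts.*

Table 1 lists the small patterns. The *diamond* is $K_4$ minus an edge. Adding a pendant edge at a node of degree three gives the *dart*, and at a node of degree two the *kite*.

**Table 1. Patterns on three to five nodes**

| $k$ | Tame | Not tame |
|---|---|---|
| 3 | wedge, triangle | none |
| 4 | path, star, tailed triangle, diamond | 4-cycle, $K_4$ |
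| 5 | three trees; three graphs whose only cycle is a triangle; two triangles sharing a node; dart; two 2-trees | kite; ten graphs containing $K_4$ or an induced cycle of length at least 4 |

## 4 ALGORITHMIC FRAMEWORK

### 4.1 Basic Idea

We grow an embedding one node at a time and weight it by the inverse of its probability. The weights can be arbitrarily uneven, so we truncate them. The analysis rests on a removal lemma: if the sampler rarely meets a large weight, then all embeddings of much larger weight can be destroyed by deleting few edges.

### 4.2 Mathematical Description

Let $H$ be tame. Order its blocks $B_1,\dots,B_b$ so that each $B_i$ with $i\ge2$ meets the earlier blocks in a single node $w_i$. The *parent* of $B_i$ is the first block that contains $w_i$.

In each block, choose a *root edge* that contains all its cut nodes, and build the block from that edge. The root edges form a tree with $b+1$ nodes. By tameness, **every parent edge of a block contains all cut nodes of that block**.

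**ALGORITHM 1: One weighted sample**

1. Map the root edge of $B_1$ to a uniform directed edge of $G$. Set $Z\leftarrow2m$.
2. For $i=2,\dots,b$, let $x$ be the image of $w_i$. Map the other end of the root edge of $B_i$ to a uniform neighbor of $x$. Set $Z\leftarrow Z\deg(x)$.
3. For each remaining node in turn, let $e$ be the image of its parent edge. If $\operatorname{cd}(e)=0$, return 0. Otherwise map the node to a uniform common neighbor of the ends of $e$. Set $Z\leftarrow Z\operatorname{cd}(e)$.
4. Return $Z$ if the map is injective, and 0 otherwise.

The *weight* $W(\varphi)$ of an embedding $\varphi$ is the value returned when $\varphi$ is produced. This happens with probability $1/W(\varphi)$, so $\mathbb E Z=N$.

### 4.3 The Estimator

Given independent samples $Z_1,\dots,Z_r$ and a parameter $K\ge1$, put

$$g(x)=\frac1r\sum_{j=1}^r\min\{Z_j/x,\,2K\},\qquad \hat N=\sup\{x>0:g(x)\ge1\},\tag{1}$$

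where $\sup\emptyset=0$. The function $g$ is nonincreasing.

## 5 ANALYTICAL BOUND

We first show that codegrees seldom drop while a block is being built. Fix $L\ge1$. Call a directed edge $e$ with $\operatorname{cd}(e)\ge1$ *bad* for a block $B$ if the following has probability more than $1/2$: when Step 3 builds $B$ from the root image $e$, some parent edge receives an image of codegree less than $\operatorname{cd}(e)/L$.

**LEMMA 5.1.** *At most $4km/L$ directed edges are bad for $B$.*

PROOF. Fix a parent edge of $B$. Its image arises from the root image by a fixed sequence of steps. Each step keeps a prescribed end of the current edge and replaces the other end by a uniform common neighbor. On directed edges of positive codegree, each such step is reversible with respect to the measure $\operatorname{cd}$. So the composite kernel $P$ satisfies $\sum_e\operatorname{cd}(e)P(e,e')=\operatorname{cd}(e')$. Hence

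$$\sum_{e,e'}P(e,e')\,\mathbb 1\Big\{\operatorname{cd}(e')<\frac{\operatorname{cd}(e)}L\Big\}\le\sum_{e,e'}\frac{\operatorname{cd}(e)P(e,e')}{L\operatorname{cd}(e')}\le\frac{2m}L.$$

Sum over the at most $k$ parent edges and apply Markov's inequality. ∎

**LEMMA 5.2.** *Let $H$ be tame. There is a constant $c\in(0,1]$ such that, for all $\gamma\in(0,1]$ and $\Lambda>0$, if $G$ has at least $\gamma m$ edge-disjoint embeddings of weight at least $\Lambda$, then*

$$\Pr[Z\ge c\gamma^k\Lambda]\ge c\gamma^k.$$

PROOF. *Step 1: pruning.* Put $\eta=\gamma/(4k^k)$ and $L=4k^2/\eta$. By averaging, we can color $V$ with the colors $V(H)$ so that at least $4\eta m$ of the embeddings send every node of $H$ to a node of its own color. Keep only these.

Discard those that use an edge which is bad for some block. By Lemma 5.1, this loses at most $\eta m$. Then, while some node $x$ lies in at least one but fewer than $\eta\deg(x)$ remaining embeddings, discard those embeddings. This loses at most $2\eta m$. The final family $\mathcal P$ has at least $\eta m$ members, and every node $x$ that it uses lies in at least $\eta\deg(x)$ of them.

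*Step 2: splicing.* Draw $\varphi_1$ uniformly from $\mathcal P$. For $i=2,\dots,b$, draw $\varphi_i$ uniformly among the members of $\mathcal P$ that agree at $w_i$ with the embedding drawn for the parent of $B_i$. Each $\varphi_i$ is uniform on $\mathcal P$.

Write $\log W(\varphi)=\sum_i f_i(\varphi)$, where $f_i$ is the logarithm of the factors collected while $B_i$ is placed. We claim that

$$\Pr\Big[\sum_i f_i(\varphi_i)\ge\log\Lambda\Big]\ge2^{-2^b}.\tag{2}$$

At stage $j$, assign $\varphi_i$ to $B_i$ for $i\le j$, and let each later block inherit the embedding assigned to its parent. Let $p_j$ be the probability that the resulting sum is at least $\log\Lambda$. Then $p_1=1$.

Split the sum at stage $j$ as $X+Y$, where $Y$ comes from $B_{j+1}$ and its descendants. Condition on the image of $w_{j+1}$. Passing to stage $j+1$ then replaces $Y$ by an independent copy. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$. If $X+Y$ and $X'+Y'$ are both at least $\log\Lambda$, then so is one of $X+Y'$ and $X'+Y$. These last two sums have the same distribution. Jensen's inequality now gives $p_{j+1}\ge p_j^2/2$, which proves (2).

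*Step 3: placing the root edges.* For $\varphi\in\mathcal P$, let $h_i(\varphi)$ be the largest codegree among the images of the parent edges of $B_i$, with $h_i=0$ for a bridge. Call $B_i$ *small* for $\varphi$ if $h_i(\varphi)<4k^2L$, and *large* otherwise.

For a small block, let $e_i(\varphi)$ be the image of its root edge. For a large block, let $e_i(\varphi)$ be an image that attains $h_i(\varphi)$, directed so that using it as the root image agrees with $\varphi$ on the cut nodes. This is possible because every parent edge contains those nodes.

By the coloring, $e_1(\varphi_1),\dots,e_b(\varphi_b)$ place the tree of root edges injectively. By edge-disjointness, they determine $(\varphi_1,\dots,\varphi_b)$. Put $x_i=\varphi_i(w_i)$. The sampler makes this placement with probability $(2m)^{-1}\prod_{i\ge2}\deg(x_i)^{-1}$. The tuple has probability at most $(\eta m)^{-1}\prod_{i\ge2}(\eta\deg(x_i))^{-1}$. So, with probability $\Omega(\eta^b)$, the sampler makes the placement of a tuple that satisfies the inequality in (2). Condition on such a placement.

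*Step 4: completing the blocks.* The blocks are completed independently. With probability at least $(4k^2L)^{-(k-b-1)}$, the sampler reproduces $\varphi_i$ on every small block $B_i$. The coloring ensures that no node has been repeated.

Now take the large blocks one at a time. The root image is not bad. So, with probability at least $1/2$, all parent edges receive codegree at least $h_i(\varphi_i)/L\ge4k^2$. A step from such an edge repeats a node with probability at most $1/(4k)$. Thus the block is completed with these codegrees and without repetition with probability at least $1/4$. Each of its codegree factors is then at least $1/L$ times the corresponding factor of $\varphi_i$.

Altogether, $Z\ge\Lambda/L^k$ with probability $\Omega(\eta^{k-1})$. ∎

**LEMMA 5.3.** *Let $H$ be tame. For some $K=O(\delta^{-2k})$, every $G$ satisfies $\mathbb E\min\{Z,KN_\delta\}\ge N_\delta$.*

PROOF. Assume $N_\delta>0$. Put $\gamma=\delta/|E(H)|$, $a=c\gamma^k$ and $K=a^{-2}$. Take a maximal edge-disjoint family of embeddings of weight at least $KN_\delta$.

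If it has at least $\gamma m$ members, Lemma 5.2 gives $\Pr[Z\ge N_\delta/a]\ge a$, which suffices. Otherwise its members use at most $\delta m$ edges. At least $N_\delta$ embeddings avoid these edges. By maximality each has weight below $KN_\delta$, so each contributes exactly 1 to the expectation. ∎

PROOF OF THEOREM 3.2(a). Use (1) with $r=\lceil100K/\epsilon^2\rceil$. If $N=0$, then $\hat N=0$. In general, $\operatorname{Var}g(x)\le2K\,\mathbb Eg(x)/r$.

At $x=(1+\epsilon)N>0$ we have $\mathbb Eg(x)\le1-\epsilon/2$. At $x=(1-\epsilon)N_\delta>0$, Lemma 5.3 gives $\mathbb Eg(x)\ge1/(1-\epsilon)$. By Chebyshev's inequality, $\hat N$ lies in the required interval except with probability $10K/(r\epsilon^2)\le1/10$.

For Step 1 of each sample, walk for $O(T\log r)$ steps and take the next edge. This changes the joint law of the samples by at most $1/20$. The other steps use at most $k$ queries per sample. ∎

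**COROLLARY 5.4.** *Let $H$ be tame. Suppose that no edge lies in more than $\kappa$ times the average number of copies per edge, where $\kappa$ is known. Then $T\cdot\mathrm{poly}(\kappa/\epsilon)$ queries estimate $N$ within a factor $1\pm\epsilon$, with probability at least $2/3$.*

PROOF. Here $N_\delta\ge(1-\kappa\delta|E(H)|)N$. ∎

*Remark.* This goes beyond the estimators of [6] already for the diamond. Apply the gluing of Appendix A.1 to a single diamond. The result has constant mixing time, $\kappa=O(1)$, and degree $d=m^{\Omega(1)}$. Three consecutive nodes of a walk are distinct nodes of one diamond with probability $O(1/d)$. Those estimators therefore return 0 with high probability after $o(d)$ steps, while Corollary 5.4 needs $O(1)$ queries for fixed $\epsilon$.

## 6 IMPROVEMENT FOR THE SPECIAL ACCESS MODEL

**THEOREM 6.1.** *In the special access model, the bound of Theorem 3.2(a) also holds for the kite.*

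PROOF. Draw a uniform directed edge $(x,y)$ for the central edge of the diamond. Let $C$ be its set of common neighbors. The two responses reveal $S=\sum_{z\in C}(\deg(z)-2)$. Return 0 if $S=0$ or $|C|<2$.

Otherwise choose $z\in C$ with probability $(\deg(z)-2)/S$. Choose a uniform neighbor $u\notin\{x,y\}$ of $z$, and a uniform $z'\in C\setminus\{z\}$. Return $Z=2mS(|C|-1)$ if $u\ne z'$, and 0 otherwise. Each embedding again appears with probability inverse to its weight, and this weight depends only on $(x,y)$.

Suppose that $(x,y)$ is the central edge of some embedding. If $|C|\ge3$, then $u\ne z'$ with probability at least $1/2$. If $|C|=2$, at most two of the equally likely outcomes fail and at least one succeeds. So $\gamma m$ edge-disjoint embeddings of weight at least $\Lambda$ give $\Pr[Z\ge\Lambda]\ge\gamma/6$. This replaces Lemma 5.2, and the rest of Section 5 is unchanged. ∎

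Together with Theorem 3.2, this classifies the non-induced counts of all patterns on at most five nodes in both models.

## 7 LOWER BOUND

### 7.1 Basic Idea

We build two small graphs, called gadgets, with different numbers of copies of the blocks of $H$. We then glue many copies of a gadget together. A random neighbor almost always belongs to a new copy, so a crawler can stay inside one copy only by intersecting lists. Where intersections would reveal too much, we fill them with decoys.

Throughout, $q$ is the query budget and asymptotic notation refers to $q\to\infty$. "With high probability" means with probability $1-o(1)$.

### 7.2 Hard Pairs

A *gadget* is a graph without isolated nodes in which each node is of one of two *kinds*, *hub* or *plain*. A *hub embedding* of a block sends all its cut nodes to hubs. Let $A_B(\Gamma)$ be the number of hub embeddings of $B$ in $\Gamma$. In this section, products over $B$ range over the proper blocks of $H$, and $\beta$ is the number of these blocks.

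Given queried nodes $x_1,\dots,x_j$ and $S\subseteq[j]$, the *cell* of $S$ is the set of unqueried nodes that are adjacent to $x_i$ exactly when $i\in S$.

An *explorer* studies a gadget in *sessions*. To start a session, it names a kind. A uniform directed edge with tail of that kind is drawn, and both ends are queried. The explorer sees the kinds of the queried nodes, the edges among them, and the sizes of the cells with $|S|\ge2$. It may choose such a cell and query a uniform member. Sessions may be interleaved, and each has its own list of queried nodes. Starting a session or choosing a cell is one *move*.

Two random gadgets $\Gamma_0,\Gamma_1$, depending on $q$, form a *hard pair* if the following hold.

- **(H1)** The numbers of hub–hub, hub–plain and plain–plain edges are deterministic and equal in both. Their total is $M\le q^{O(1)}$.
- **(H2)** For every explorer with at most $q$ moves, the two views have total variation distance $o(1)$.
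- **(H3)** There are a constant $\theta>0$ and a number $Y\ge1$ such that the following hold with high probability. First, $\prod_BA_B(\Gamma_0)\le Y$. Second, $\Gamma_1$ has families $\mathcal A_B$ of hub embeddings with $\prod_B|\mathcal A_B|\ge(1+\theta)Y$, and each edge lies in $O(|\mathcal A_B|/M)$ members of $\mathcal A_B$.

**LEMMA 7.1.** *If $H$ has a hard pair, the conclusion of Theorem 3.2(b) holds. If all nodes are hubs, it holds in the special access model. If (H3) holds for induced embeddings, it holds for induced counts.*

The proof is in Appendix A.1.

### 7.3 Masks

Let $t=q^{10}$. Let $\lambda\ge t$ and $s\ge k$ be integers bounded by $q^{O(1)}$, and put

$$d=t(\lambda s)^{100},\qquad n=\lambda d^2.$$

Fix a finite set of *types*, each of hub or plain kind. Fix also a set of *masked* pairs of types; the two types in a pair may be equal.

A *blueprint* $Q$ is a graph with typed nodes, no isolated nodes, $\Theta(nd)$ edges, and components of at most $s$ nodes. An edge is masked if the types of its ends form a masked pair. Each edge is given a *region*, a connected induced subgraph that contains it, subject to one condition:

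> A node outside the region with at least two neighbors in it has exactly two, and they form a masked edge. At most $k$ outside nodes are attached to any one edge in this way.

The *class* of a directed edge is the isomorphism class of its typed region, rooted at that edge. Two blueprints are *matched* if each class occurs equally often in both, there are $O(1)$ classes, and each occurs $\Theta(nd)$ times.

To *realize* $Q$, take $n$ nodes of each type. Map every node of $Q$ independently to a uniform node of its type. Let $F$ be the image graph, with loops removed and parallel edges merged. For each masked pair, add $d^2/t$ *mask nodes*. Join each of them independently, with probability $t/d$, to each node whose type is in the pair. Mask nodes are plain unless we say otherwise. Discard isolated nodes.

A component of $Q$ is *clean* if it is mapped isomorphically onto an induced subgraph of $F$ that shares no edge with the image of another component. An *accident* is an edge of $F$ with two preimages, or a triangle of $F$ that is not the image of a triangle of $Q$.

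**LEMMA 7.2.** *Let $Q_0,Q_1$ be matched blueprints, and let $P$ be a possibly empty gadget with $O(nd)$ edges. Let $\Gamma_i$ be the disjoint union of $P$ and the realization of $Q_i$. After adding isolated edges and changing the construction on an event of probability $o(1)$, the pair satisfies (H1) and (H2), with $M=\Theta(nd)$. Moreover, each realization has the following properties with high probability.*

1. *Among the copies of any given component, all but an $o(1)$ fraction are clean.*
2. *Every edge lies in $O(t)$ triangles that contain a mask node.*
3. *If $\lambda=(st)^{3k}$, a 2-tree on at most $k$ nodes has at most $nd/t^{k+1}$ embeddings that contain an accident.*

The proof is in Appendix A.2. Note that an embedding of a 2-tree in $F$ without accidents lifts to $Q$.

### 7.4 Proof of Theorem 3.2(b) and (c)

Let $H$ be a pattern that is not tame. We construct a hard pair using the first case below that applies. The *closure* of an edge is the induced subgraph obtained by starting with its ends and repeatedly adding a node that has at least two neighbors in the current set. The gadget $P$ is empty except in Case 5.

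**Case 1: some block $B^*$ is not the closure of any of its edges.** All nodes are hubs. For a graph $U$, let $\operatorname{stat}(U)$ be the vector that counts its directed edges by the isomorphism class of their rooted closure. A session sees only the closure of its first edge. So gadgets with equal $\operatorname{stat}$ give identically distributed views.

For a closure $J\subseteq B^*$, let $\operatorname{own}(J)$ be the contribution of the edges whose closure is exactly $J$. Closures taken inside $J$ agree with those taken in $B^*$. Therefore

$$\operatorname{stat}(J)=\sum_{J'\subseteq J}\operatorname{own}(J'),\qquad \operatorname{stat}(B^*)=\sum_J\operatorname{own}(J).$$

The first system is unitriangular, so $\operatorname{stat}(B^*)$ is an integer combination of the vectors $\operatorname{stat}(J)$. Moving the negative terms across gives graphs $U,U'$ with equal $\operatorname{stat}$. Here $U$ has $B^*$ as a component, while every component of $U'$ has fewer nodes than $B^*$.

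For $i=0,\dots,k$, take the disjoint union of $H$, of $i$ copies of $U$, and of $k-i$ copies of $U'$. These graphs all have the same $\operatorname{stat}$. On them, $\prod_BA_B$ is a product of at most $k$ positive affine functions of $i$, and the factor for $B^*$ is not constant. Hence two of these fixed graphs have different products. They form a hard pair, with $\mathcal A_B$ consisting of all embeddings. The same argument works for induced embeddings.

**Case 2: some block $B^*$ is not a 2-tree.** Every block is now the closure of an edge. So a block with $v$ nodes has $e\ge2v-3$ edges.

Use one type, masked with itself, and make all nodes hubs, including the mask nodes. Put $\lambda=t$, $\sigma=t^{3k^3}$ and $s=k\sigma$. Every region is a single edge. The blueprint $Q_1$ contains $nd$ copies of each proper block, and $Q_0$ is a matching with as many edges as $Q_1$.

The realization of $Q_0$ has at most $2td^2$ nodes. Any $e$ given pairs are all edges with probability $O((t/d)^e)$. By Markov's inequality, with high probability,

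$$A_B(\Gamma_0)\le nd\cdot t^{k^2+1}d^{\,2v-3-e}\quad\text{for every proper block }B.\tag{3}$$

Suppose first that some block has $e>2v-3$. Then (3) gives $\prod_BA_B(\Gamma_0)=o((nd)^\beta)$. The clean copies in $\Gamma_1$ give edge-disjoint families of size $\Theta(nd)$, so (H3) holds.

Otherwise every node added in the closure process for $B^*$ has exactly two earlier neighbors. Let $z$ be the last node whose earlier neighbors $x,y$ are nonadjacent. It exists because $B^*$ is not a 2-tree. Let $U$ consist of $z$ and, recursively, all nodes with an earlier neighbor in $U$.

Every node after $z$ is attached to an edge. By induction, the only neighbors of $U$ outside $U$ are therefore $x$ and $y$. The remaining set $U'=V(B^*)\setminus(U\cup\{x,y\})$ contains an end of the first edge, so it is nonempty.

Form a *bundle* from $x$, $y$, $\sigma$ copies of $U$ and $\sigma$ copies of $U'$. It has $\Theta(\sigma)$ edges and $\sigma^2$ natural embeddings of $B^*$, and each edge lies in $\sigma$ of them. Since $xy$ is not an edge, every edge has codegree at most $k$. Add $nd/\sigma$ bundles to $Q_1$ and enlarge the matching $Q_0$ accordingly.

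The clean bundles give $|\mathcal A_{B^*}|=\Theta(nd\sigma)$, while (3) gives $\prod_BA_B(\Gamma_0)\le(nd)^\beta t^{2k^3}$. So (H3) holds again. In both subcases, the families consist of induced embeddings.

Cases 1 and 2 prove part (c). From now on every block is a 2-tree, and we take $\lambda=(st)^{3k}$. For a proper block $B$, let $j_B$ be the least number of cut nodes in one of its triangles. Let $j'_B$ be the number of its three color classes that contain a cut node. Clearly $j_B\le j'_B$.

**Case 3: some block $B^*$ has $j'_{B^*}=3$.** Give each node of each proper block its own type, of hub kind exactly when it is a cut node. Mask all edges, take single edges as regions, and put $s=k$. Let $Q_1$ consist of $nd$ copies of each proper block. Let $Q_0$ be the matching with the same typed edges.

In an accident-free embedding of a proper block $B$ in $\Gamma_0$, every triangle has exactly one mask node. By Lemma 7.2, $A_B(\Gamma_0)=O(nd\,t^{|B|-2})$, where $|B|$ is the number of nodes. Moreover, the mask nodes of such an embedding form a color class of $B$. They are plain, so $B^*$ has no accident-free hub embedding, and $A_{B^*}(\Gamma_0)\le nd/t^{k+1}$.

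Since $\sum_B(|B|-2)\le k$, the product is $o((nd)^\beta)$. The clean copies in $\Gamma_1$ give (H3).

**Case 4: some block $B^*$ has $j_{B^*}<j'_{B^*}$.** Use the types and masks of Case 3. Let $\tau$ be a triangle of $B^*$ with $j_{B^*}$ cut nodes. The rest of $B^*$ consists of three possibly empty parts, one attached to each edge of $\tau$.

Put $\sigma=t^{k+1}$. Let $C$ be the complete tripartite graph $K_{\sigma,\sigma,\sigma}$ on the types of $\tau$. Decorate every edge of $C$ with a private copy of the corresponding part of $B^*$. The decorated graph has $\Theta(\sigma^2)$ edges and $\sigma^3$ natural embeddings of $B^*$, and each edge lies in $\sigma$ of them.

Let $Q_1$ consist of $nd/\sigma^2$ decorated graphs and $nd$ copies of every other proper block, with $s=3k\sigma^2$. The region of an edge of $C$ is $C$, and every other region is a single edge. Let $Q_0$ be the disjoint union of the regions. The two blueprints are matched.

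Suppose that a proper block $B$ has a hub embedding in $C$. Its hub embeddings in the clean copies of $C$ form a family of size $\Theta(nd\,\sigma^{|B|-2})$. By symmetry, they are spread as (H3) requires. Also $A_B(\Gamma_0)=O(nd\,\sigma^{|B|-2})$, since each accident-free step has $O(\sigma+t)$ choices.

Suppose instead that $B$ has no hub embedding in $C$. An accident-free embedding in $\Gamma_0$ that uses a triangle of $F$ stays within the types of $\tau$ and their three sets of mask nodes. Color each of these mask nodes by the type missing from its pair. This is a proper 3-coloring, so such a hub embedding would give a hub embedding in $C$. Thus only mask triangles are available, and $A_B(\Gamma_0)=O(nd\,t^{|B|-2})$. For $B\ne B^*$, use the $\Theta(nd)$ clean copies as $\mathcal A_B$.

The block $B^*$ is of the second sort, because $C$ has only $j_{B^*}$ hub parts. The clean decorated graphs give $|\mathcal A_{B^*}|=\Theta(nd\sigma)$. The two products therefore differ by a factor $\Omega(\sigma/t^k)$, and (H3) holds.

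**Case 5: every proper block has $j_B=j'_B\le2$.** The cut nodes of each proper block then form exactly $j_B$ whole color classes. Since $H$ is not tame, some block $B^*$ has such a class with at least two nodes. Call it color 1, and put $j=j_{B^*}\in\{1,2\}$.

The types are the three colors of $B^*$, and the colors of its cut nodes are hubs. Mask only the pair $\{2,3\}$, and put $s=k$. For a node $z$ of color 1, its *cone* is the subgraph induced by $z$ and its neighbors. The region of an edge at $z$ is this cone, and the region of a $\{2,3\}$-edge is the edge itself. These regions are valid: by chordality and the absence of $K_4$, an outside node with several neighbors in a cone has exactly two, and they form a $\{2,3\}$-edge.

Let $Q_0$ consist of $nd$ copies of each cone. Let $Q_1$ consist of $nd$ copies of $B^*$ and enough isolated $\{2,3\}$-edges to match $Q_0$. Let $P$ contain $nd$ copies of every proper block, with hubs at the cut nodes. If $j=2$, also put in $P$ a total of $nd/\sigma^2$ copies of $K_{\sigma,\sigma,\sigma}$ with exactly one hub part, where $\sigma=t^2$.

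Consider a proper block with $j_B\ge j$. Each triangle of a hub embedding has at least $j$ hubs. This excludes the mask triangles and the large tripartite graphs. Hence

$$A_B(\Gamma_0)\le A_B(Q_0)+A_B(P)+o(nd).$$

The hub embeddings in $P$ and in the clean components of $Q_1$ form a family of size

$$(1-o(1))\big(A_B(Q_1)+A_B(P)\big)=\Theta(nd),$$

with $O(1)$ members on each edge. Distinct cones share no triangle, so $A_B(Q_1)\ge A_B(Q_0)$. Each cone has fewer nodes than $B^*$, so $A_{B^*}(Q_0)=0$, while $A_{B^*}(Q_1)\ge nd$.

Every block has a cut node, so the only other possibility is $j_B=1$ and $j=2$. The large tripartite graphs then contain $\Theta(nd\,\sigma^{|B|-2})$ hub embeddings, spread as (H3) requires. All other hub embeddings in $\Gamma_0$ number $O(nd\,t^{|B|-2})$. Taking the former as $\mathcal A_B$ gives $|\mathcal A_B|\ge(1-o(1))A_B(\Gamma_0)$.

So no block loses more than a factor $1-o(1)$, and $B^*$ gains a constant factor greater than 1. This is (H3), and Lemma 7.1 completes the proof. ∎

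## 8 CONCLUSION

For trimmed counts of non-induced copies, neighbor-list crawling has only two regimes. Tame patterns admit a budget independent of the size of the network, and all other patterns need polynomially many queries. We have not optimized the exponents on either side.

Three questions remain open. We have not classified induced counts when all blocks are 2-trees. We have not classified all patterns beyond five nodes in the special access model. Finally, the lower bound is proved for the trimmed guarantee, and we do not claim that it holds for every non-tame pattern under the hypothesis of Corollary 5.4.

## APPENDIX

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 7.1

We use the following consequence of Lubotzky, Phillips and Sarnak [16]. For every $g$ there is an $L$ such that, for each prime $p\equiv1\pmod 4$, some $(p+1)$-regular Cayley graph has girth greater than $g$, at most $p^L$ nodes, and all eigenvalues except the largest at most $2\sqrt p$ in absolute value. To obtain it, choose their second prime congruent to 1 modulo $4p^g$, using Linnik's theorem.

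**Construction.** If there are plain nodes, first add $M$ isolated hub–plain edges to both gadgets and double $M$. This preserves (H1)–(H3).

Put $R=(qM)^{3k}$. Choose $p$ with $40MR^2\le p=O(MR^2)$, and take the Cayley graph above with $g=2k+20$. Let $\mathbb G$ be its group. The girth gives $|\mathbb G|\ge p^{10}$. Reserve $2MR^2$ of the inverse pairs of generators, which is at most a tenth of them. Assign generators $s_{i,j,y}$ from distinct reserved pairs to all $i,j\in[R]$ and all nodes $y$ of the gadget.

The graph has hubs $\mathbb G\times\{0\}$ and, if needed, plain nodes $\mathbb G\times[R]$. For each $(a,i,j)\in\mathbb G\times[R]^2$, insert a copy of the gadget. Place its node $y$ at $(as_{i,j,y},0)$ if $y$ is a hub, and at $(as_{i,j,y},i)$ otherwise. Also join the hubs along all unreserved generators; call these *overlay* edges. Applied to $\Gamma_0$ and $\Gamma_1$, this gives $G_0$ and $G_1$.

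Call the gadget copies and the overlay edges *tiles*. The incidence graph of nodes and tiles has girth greater than $2k+20$, because a cycle in it spells a reduced word that is no longer than the cycle. Each hub occupies each hub position of the gadget $R^2$ times, and each plain node occupies each plain position $R$ times. By (H1), degrees depend only on kinds and agree in both graphs. Both have the same node set and $m=\Theta(|\mathbb G|R^2M)=q^{O(1)}$ edges.

**Mixing time.** After $4L$ steps, the walk on the full Cayley graph has density at most 2 with respect to the uniform distribution. So the overlay walk has density at most $2(10/9)^{4L}$. On functions of mean zero, its operator has norm at most $(2/\sqrt p+1/10)/(9/10)\le1/2$. It is therefore within distance $1/4$ of uniform after $O(1)$ steps.

From any node of $G_i$, the walk moves to a hub and then takes that many overlay steps with constant probability. Hence any two walks can be coupled in $O(1)$ steps with constant probability. The graphs are connected and have mixing time $O(1)$.

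**Counts.** By the girth, an embedding of $H$ maps each block into one tile. For a bridge $B$, define $A_B$ as its number of hub embeddings in $G_i$ divided by $|\mathbb G|R^2$. This is $\Theta(M)$ and does not depend on $i$.

Place the $b$ blocks one after another, each attached to those before it, and require all cut nodes to be hubs. The first block $B$ has $|\mathbb G|R^2A_B$ choices, and each later block $B$ has $R^2A_B$ choices.

At a plain node there are at most $R(2M)^{|B|}$ choices for a block $B$. So the placements that put a cut node at a plain node, or use a tile twice, number $O(|\mathbb G|R^{2b-1}M^{2k})=o(|\mathbb G|R^{2b})$. By the girth, every placement in distinct tiles is injective. It is induced if each block is induced.

Put $Y'=|\mathbb G|R^{2b}Y\prod_{\text{bridges}}A_B$. Then $N(G_0)\le(1+o(1))Y'$ with high probability.

In $G_1$, restrict the proper blocks to the families $\mathcal A_B$. This leaves at least $(1+\theta)Y'$ placements. In a uniform one, the image of each block is uniform among its possibilities. By (H3), any fixed edge is used with probability $O(1/m)$. Thus

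$$N_\delta(G_1)\ge(1-O(\delta)-o(1))(1+\theta)Y'.$$

For small constants $\epsilon$ and $\delta$, an $(\epsilon,\delta)$-estimate therefore distinguishes the two graphs with advantage $1/3-o(1)$. The same calculation applies to induced counts.

**Indistinguishability.** Assign IDs uniformly at random, sort lists by ID, and draw the seed from $\pi$. IDs within a cell are exchangeable. So the crawler can be simulated from the cell sizes and the edges among the queried nodes, and each query is a uniform member of a chosen cell or a draw from $\pi$. We simulate it by an explorer.

We maintain a set of *opened* objects, which are nodes and tiles. A draw from $\pi$ opens the node drawn. It *fails* if this node is within incidence distance 6 of an earlier object. This has probability $O(qp^7/|\mathbb G|)$.

When the crawler chooses the cell of a single queried node $x$, draw a uniform neighbor $y$ of $x$ and open the tile of $xy$. This *fails* if some walk of length at most 6 leads from that tile to an earlier object without using the incidence with $x$. By the girth, each earlier object rules out at most one tile at $x$. So the failure probability is at most $2qM/R$. Without failure, $y$ lies in the chosen cell. The total failure probability is $o(1)$.

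Suppose that no failure occurs. By induction, every incidence path of length at most 4 between nodes of opened objects uses only opened tiles, and opened tiles meet only in queried nodes. Indeed, a path from a new node to an old one either passes through the incidence with $x$, or extends to a walk that causes failure.

Thus every edge between queried nodes, and every cell with $|S|\ge2$, belongs to a single opened tile. The sizes of the remaining cells follow from the degrees.

A newly opened tile is an overlay edge with a probability that depends only on the kind of $x$. Otherwise $(x,y)$ is a uniform directed edge of the gadget with tail of that kind, and the activity in the tile is a session. By (H2), a crawler with $q=m^{\Omega(1)}$ queries has advantage $o(1)$.

If all nodes are hubs, both graphs are regular of the same degree. The special access model then gives no further information. ∎

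### A.2 Proof of Lemma 7.2

Call a probability *negligible* if it is $O(d^{-1/10})$.

**Concentration and (H1).** By Chernoff bounds, with high probability the following numbers are all within a factor $1\pm d^{-1/4}$ of their means:

- for each node of $F$ and each class, the number of directed edges of $Q$ of that class whose tail is mapped to it;
- for each node of $F$ and each masked pair, its number of mask neighbors;
- for each mask node and each type, its number of neighbors of that type.

In the first item, the independent summands are at most $s$ and the nonzero means are $\Theta(d)$. The expected number of edges lost through loops and merging is $O(d^2+ds)$. So the numbers of edges of each kind are within $O(nd^{3/4})$ of values common to both realizations. Pad with $O(nd^{3/4})$ isolated edges to make these numbers equal and deterministic. If concentration fails, use any gadget with these numbers.

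**Properties 1–3.** A given component fails to be clean with probability $O(s^2d/n)=o(1)$, which gives Property 1. The number of mask triangles on a possible edge is dominated by a binomial variable of mean $O(t)$. A union bound gives Property 2.

An accidental triangle comes from three disjoint edges of $Q$, from a two-edge path and a disjoint edge, or from a three-edge path. The expected numbers are $O(d^3)$, $O(sd^2)$ and $O(s^2d)$. So the expected number of accidents is $O(d^3)=O(nd/\lambda)$.

With high probability, for each pair of nodes of $F$, at most $\log d$ components have nodes mapped to both. Any other common neighbor in $F$ is a collision between two sets of $O(d)$ nodes of $Q$. With high probability, no pair has more than $\log d$ such collisions. Together with Property 2, this bounds all codegrees by $st$. Building a 2-tree from an accident gives $O((st)^k)$ embeddings per accident. Property 3 follows from Markov's inequality.

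**Exposure.** It remains to prove (H2). Sessions in $P$ behave identically in both gadgets. Up to a negligible error, every other session starts at a uniform edge of $Q$, or at a uniform node of a suitable type or mask set followed by a uniform mask edge. The tail has the requested kind, and the mixing proportions are the same in both gadgets.

For these sessions, show the explorer the cells of all queried nodes jointly. There are at most $2q$ such nodes, and this only adds information.

Expose the realization as the queries are made. When a node of $F$ is queried, expose its preimages, the images of their neighbors in $Q$, and its mask edges. When a mask node is queried, expose its edges. Each query exposes $O(d)$ nodes of $Q$. Unexposed nodes remain independent and uniform over the unqueried nodes of their types.

Call a component *touched* once one of its nodes is exposed. Call a mask edge *early* if its mask end is queried while its other end is unqueried. Stop if any of the following occurs.

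1. Two exposed nodes of $Q$ have the same unqueried image. This has probability $O(q^2d^2/n)=O(q^2/\lambda)$.
2. A newly exposed preimage of a queried node lies in an already touched component, or a session starts in a touched component, at a queried node, or next to one. This is negligible.
3. An unqueried node has three edges to queried nodes, at least two of which are mask edges. This has probability $O(q^3\lambda t^3/d)$.
4. Apart from the node at which it was first touched, a component has two exposed nodes whose images have early edges. For a component in which a session starts, one such node is enough. There are $O(qd)$ touched components, and each possible early edge has conditional probability $O(t/d)$. So this has probability $O(q^3s^2t^2/d)$.

The last two probabilities are negligible as well.

**The cells.** Until we stop, a cell with $|S|\ge2$ has two sorts of members.

A *decoy* has exactly two queried neighbors, and at least one of its two edges to them is a mask edge. Decoys enter a cell when the second of these neighbors is queried, and they leave only by being queried. Their numbers are binomial or multinomial, with success probabilities $O(t/d)$. Up to a negligible total error, they are independent Poisson variables with the following means.

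| Queried pair | Decoys | Mean |
|---|---|---|
| Two nodes of $F$ | mask nodes, for each masked pair containing both types | $t$ |
| A node $x$ of $F$ and a mask node | neighbors of $x$ along edges of a given class, with head type in the masked pair | $t/d$ times the expected number of such edges at $x$ |
| Two mask nodes | nodes of $F$, for each type common to both pairs | $\lambda t^2$ |

These means agree for matched blueprints.

An *inner* member is the image of a node of $Q$ with at least two queried neighbors in its own component. A component is *entered* along an edge when a session starts there, or when a decoy from the second row of the table is queried. By the stopping rules, a component is entered at most once, and none of its nodes is a decoy afterwards.

Suppose that the queried nodes of each entered component lie in the region of its entry edge. Then the inner members in the region are determined by the class of that edge and the queries made in it. All other inner members lie outside the region. There are at most $k$ of them in the cell of each masked edge, and they appear at the same time as the decoys of that cell.

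**Coupling.** Define an ideal process with exactly Poisson numbers of decoys and with no inner members outside the regions. It is the same for $Q_0$ and $Q_1$.

The cell of a masked edge receives a Poisson number of mask decoys with mean $t$. Shifting this variable by at most $k$ changes its law by $O(t^{-1/2})$. We can therefore couple the real and ideal cell sizes, letting the outside nodes stand in for decoys. The total error is $O(q^2/\sqrt t)$.

With high probability each such cell keeps at least $t/2$ members. So the probability that an outside node is ever queried is $O(q/t)$. Until then the two processes agree, and the assumption on regions stays true.

Each real view is thus within $O(q^2/\sqrt t+q^2/\lambda)+o(1)=o(1)$ of the ideal view. This proves (H2). ∎

## REFERENCES

[1] N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *J. ACM* 42, 4.

[2] S. Assadi, M. Kapralov, and S. Khanna. 2019. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. In *Proc. ITCS*.

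[3] C. Awofeso, P. Greaves, O. Lachish, A. Levi, and F. Reidl. 2025. A sufficient condition for characterizing the one-sided testable properties of families of graphs in the random neighbour oracle model. arXiv:2511.19027.

[4] S. K. Bera and C. Seshadhri. 2020. How to count triangles, without seeing the whole graph. In *Proc. KDD*.

[5] X. Chen, Y. Li, P. Wang, and J. C. S. Lui. 2016. A general framework for estimating graphlet statistics via random walk. *Proc. VLDB* 10, 3.

[6] X. Chen and J. C. S. Lui. 2018. Mining graphlet counts in online social networks. *ACM Trans. Knowl. Discov. Data* 12, 4, Article 41.

[7] A. Czumaj, M. Monemizadeh, K. Onak, and C. Sohler. 2011. Planar graphs: Random walks and bipartiteness testing. In *Proc. FOCS*.

[8] A. Czumaj and C. Sohler. 2019. A characterization of graph properties testable for general planar graphs with one-sided error. In *Proc. FOCS*.

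[9] T. Eden, R. Levi, and D. Ron. 2024. Testing $C_k$-freeness in bounded-arboricity graphs. arXiv:2404.18126.

[10] G. Han and H. Sethu. 2016. Waddling random walk: Fast and accurate mining of motif statistics in large graphs. In *Proc. ICDM*.

[11] S. Humeau, M. M. Kanté, D. Mock, T. Picavet, and A. Vigny. 2025. Testing $H$-freeness on sparse graphs, the case of bounded expansion. arXiv:2511.10230.

[12] K. Kim, H. Kim, G. Fletcher, and W.-S. Han. 2021. Combining sampling and synopses with worst-case optimal runtime and quality guarantees for graph pattern cardinality estimation. In *Proc. SIGMOD*.

[13] J. M. Klusowski and Y. Wu. 2018. Counting motifs with graph sampling. In *Proc. COLT*.

[14] O. Lachish, A. Levi, I. Newman, and F. Reidl. 2026. A characterization of one-sided error testable graph properties in bounded degeneracy graphs. arXiv:2604.04466.

[15] F. Li, B. Wu, K. Yi, and Z. Zhao. 2016. Wander Join: Online aggregation via random walks. In *Proc. SIGMOD*.

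[16] A. Lubotzky, R. Phillips, and P. Sarnak. 1988. Ramanujan graphs. *Combinatorica* 8, 3.

[17] J. Tětek and M. Thorup. 2022. Edge sampling and graph parameter estimation via vertex neighborhood accesses. In *Proc. STOC*.

[18] P. Wang, J. C. S. Lui, B. Ribeiro, D. Towsley, J. Zhao, and X. Guan. 2014. Efficiently estimating motif statistics of large networks. *ACM Trans. Knowl. Discov. Data* 9, 2.

[19] B. Szegedy. 2014. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.
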